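\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\tr}{tr}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{\bf On the Limits of Testing Counterfactual Fairness with Many Sensitive Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual fairness can be tested by preprocessing the attributes within each sensitive group and then comparing the groups' decisions. Every group needs its own preprocessing, which must be estimated from its own members. We determine how much this limits any test. With $K$ groups of $m$ individuals, $d$ attributes and $\alpha$-H\"older decision rules, the smallest detectable discrimination has order
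\[
(m\sqrt K)^{-2\alpha/(4\alpha+d)}+(m\log K)^{-\alpha/2}+m^{-\alpha}
\]
for all $K\ge2$ and $m\ge1$. The first term is the rate with known preprocessing. The other two are the cost of estimating it, and they appear even when the preprocessing only has to remove a group mean. An explicit example shows that discrimination of order $m^{-\alpha}$ can leave the distribution of the data exactly unchanged, however many groups are observed. A rank test attains the rate in every regime.
\end{abstract}

\section{Introduction}
Decisions on loans, jobs and admissions are increasingly audited for discrimination. An auditor must choose how finely to describe the sensitive attribute. A coarse description can conceal the mistreatment of subgroups \citep{kearns}. A fine one, such as gender crossed with race and year of birth, produces many groups with few members each.

Let $S$ be the sensitive attribute, $A$ the other attributes and $Y$ a binary decision. Counterfactual Fairness (CF) requires that an individual's chance of a favorable decision would have been the same in any other group, allowing for the effect of $S$ on $A$ \citep{kusner}. \citet{chen} made this requirement testable. They preprocess $A$ by removing group means when $S$ acts additively, and by matching group quantiles when $S$ acts monotonically. Their Theorem 2 identifies CF with the independence of $Y$ and $S$ given the processed attributes. They propose to run a conditional independence test on the processed sample, and they do so on loan data after reducing gender and age to four groups.

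Their equivalence concerns the population version of the preprocessing. In a group of size $m$ the sample version has an error of order $m^{-1/2}$, which observations from other groups do not reduce. The audit is therefore an incidental parameter problem in the sense of \citet{neyman}. We ask how much discrimination the best possible test must miss.

Existing theory treats the conditioning variable as observed. This is the case for the impossibility theorem of \citet{shah} and the minimax rates of \citet{neykov}. In the fairness literature, the kernel test of \citet{fu} takes samples of counterfactual outcomes as input, and the regression guarantees of \citet{lince} assume that the map to the latent variable is known. Unknown alignment does appear in the curve registration tests of \citet{collier}, which compare two curves up to a shift.

The rates closest to ours arise in estimating the distribution of the biases of $K$ coins, each tossed $m$ times. \citet{tian} and \citet{vinayak} obtain the Wasserstein rates $m^{-1}$ and $(m\log K)^{-1/2}$ in certain ranges of $K$. Our test shares their idea of inverting binomial noise on polynomials. Their lower bounds match the moments of a single count, whereas we must match the joint law of all attributes and decisions in a group. To do so we hide the phase of a wave under a band-limited envelope. That device is known from non-uniqueness examples for higher-order autocorrelations \citep{yellott,jaming}.

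\subsection{Contributions}
We prove that the minimax separation for testing CF satisfies
\begin{equation}\label{eq:main}
\rho^*(K,m)\asymp (m\sqrt K)^{-2\alpha/(4\alpha+d)}+(m\log K)^{-\alpha/2}+m^{-\alpha}.
\end{equation}
This holds for every smoothness $\alpha>0$ and dimension $d\ge1$, with no restriction relating $K$ to $m$ and no logarithmic gap. The lower bound (Theorems \ref{thm:hide} and \ref{thm:lower}) applies to all tests based on the raw data. It holds in the additive model with a known noise distribution, so the stronger assumption of \citet{chen} cannot improve the worst-case rate.

The upper bound (Theorem \ref{thm:upper}) holds in the monotone model. Correcting for the noise in the ranks inflates the variance by a factor that is exponential in the squared frequency. We show that averaging over sample splits removes this factor from the leading term. This makes the test optimal through the transition between the first two terms of \eqref{eq:main}.

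\section{Causal Model and Detectable Discrimination}
Let $S\in\{1,\dots,K\}$ with $K\ge2$. We use the structural causal model
\[
A_l=f_l(S,U_l)\quad(l=1,\dots,d),\qquad Y=\mathbf 1\{U_Y<p_S(U)\},
\]
where $S$, $U$ and $U_Y$ are independent. The variable $U_Y$ is uniform on $(0,1)$, and $U\in(0,1)^d$ has uniform marginals and density $\zeta$. The functions $f_l$, $p_s$ and $\zeta$ are unknown. The data $\mathcal D$ consist of $m$ independent observations of $(A,Y)$ from each group.

\begin{condition}[Monotonicity]\label{c:mono}
Each $f_l(s,\cdot)$ is continuous and strictly increasing.
\end{condition}

This is the weak non-sensitive condition of \citet{chen}, for continuous attributes with one exogenous coordinate each. It makes $U_l$ the quantile of $A_l$ within the individual's group. Their quantile-matched attribute is a one-to-one function of $U$. Since $(S,A)$ determines $U$, an individual's counterfactual probability of approval in group $s'$ is $p_{s'}(U)$. Thus $Y$ is counterfactually fair exactly when $p_1=\dots=p_K$.

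Let $\mathcal H(\alpha,L)$ be the class of functions on the cube whose partial derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of that order are H\"older with constant $L$ and exponent $\alpha-\lceil\alpha\rceil+1$. Fix $\alpha>0$ and $L\ge1$.

\begin{condition}[Smoothness]\label{c:smooth}
The functions $p_1,\dots,p_K$ and $\zeta$ belong to $\mathcal H(\alpha,L)$, and $\zeta\ge1/L$.
\end{condition}

A bar denotes an average over groups. We measure discrimination by $\Delta\in[0,1/2]$, where
\begin{equation}\label{eq:delta}
\Delta^2=\frac1K\sum_s\int(p_s-\bar p)^2\zeta=\frac1{K^2}\sum_{s<s'}\int(p_s-p_{s'})^2\zeta .
\end{equation}

\begin{definition}[Minimax separation]
Fix $\gamma\in(0,1)$. The separation $\rho^*(K,m)$ is the infimum of all $\rho>0$ for which some test satisfies
\[
\sup_{\Delta=0}\p(\text{reject})+\sup_{\Delta\ge\rho}\p(\text{accept})\le\gamma .
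\]
The suprema are over models satisfying Conditions \ref{c:mono} and \ref{c:smooth}, and an empty supremum is zero.
\end{definition}

Throughout, $c$ and $C$ are positive constants that depend only on $(\alpha,d,L,\gamma)$. Unmarked norms and inner products are those of $L^2([0,1]^d)$. The right side of \eqref{eq:main} has the same order as $k_*^{-\alpha}$, where
\[
k_*=\min\bigl\{(m^2K)^{1/(4\alpha+d)},\ \sqrt{m\log K},\ m\bigr\}.
\]

The following lending model is responsible for the last two terms of \eqref{eq:main}.

\begin{example}\label{ex}
Put
\[
\varphi(v)=\frac{\cosh1-\cos v}{1+v^2},\qquad g=\frac{\varphi^2}{\int\varphi^2},\qquad G(v)=\int_{-\infty}^vg .
\]
The density $g$ is positive and symmetric, with finite variance. An applicant has attributes $A=\mu_S+V$, where the coordinates of $V$ are independent with density $g$. Thus $U_l=G(V_l)$ and $\zeta=1$. For a frequency $k\ge1$ and a phase $\theta$, the lender approves with probability
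\[
p^\theta(U)=\frac38+\frac{G(V_1)}4+a\,\varphi(V_1)^\nu\cos(kV_1+\theta),\qquad a=a_0k^{-\alpha},\quad \nu=2\lceil\alpha\rceil ,
\]
where $a_0$ is a small constant. The fair lender uses $\theta=0$ in every group. The unfair lender uses $\theta=\pi$ in the first $\lfloor K/2\rfloor$ groups and $\theta=0$ in the others.
\end{example}

This example is additive, so it satisfies the strong non-sensitive condition of \citet{chen}.

\section{Hiding and Detecting Discrimination}
\subsection{Lower Bound for All Tests}
In Example \ref{ex}, draw the first coordinate of a group's mean from $g$ and set the other coordinates to zero. Let $Q_\theta$ be the resulting joint law of the group's $m$ observations under the rule $p^\theta$.

\begin{theorem}\label{thm:hide}
There are positive constants $a_0,c,C_1$ such that the following hold for all $k\ge1$ and $m\ge1$.
\begin{enumerate}
\item The rules $p^\theta$ belong to $\mathcal H(\alpha,1)$, and $\|p^0-p^\pi\|\ge ck^{-\alpha}$. If $\alpha\ge1$, they are increasing in $u_1$.
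\item The total variation distance between $Q_0$ and $Q_\pi$ is at most $3\exp\{-k^2/(4C_1m)\}$.
\item If $k\ge C_1m$, then $Q_0=Q_\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The numerator of $\varphi$ vanishes at $\pm\ii$. Hence $\varphi$, $g$ and $G$ extend to entire functions, with
\begin{equation}\label{eq:growth}
|\varphi(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-2},\qquad |G(z)|\le Ce^{2|\operatorname{Im}z|}.
\end{equation}
On the strip $|\operatorname{Im}z|\le1/2$ we have $|\cos z|\le\cosh(1/2)<\cosh1$. So $\varphi$ has no zeros there, and each derivative of $\log\varphi$ of positive order is bounded there.

First consider statement 1. Since $d/du_1=g(v)^{-1}d/dv$, induction shows that the $j$th $u_1$-derivative of $a\varphi^\nu\cos(kv+\theta)$ equals $a\varphi^{\nu-2j}$ times a function whose $i$th $v$-derivative is $O(k^{i+j})$ for each fixed $i\ge0$. It is therefore bounded by $Cak^j$ for $j\le\lceil\alpha\rceil$. With $r=\lceil\alpha\rceil-1$, the $r$th derivative changes over a distance $x$ by at most
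\[
Ca\min(k^r,k^{r+1}x)\le Ca_0x^{\alpha-r}.
\]
The remaining part of $p^\theta$ is $3/8+u_1/4$. For small $a_0$ this gives the smoothness, the monotonicity when $\alpha\ge1$, and $a\varphi^\nu\le1/8$. Also
\[
\|p^0-p^\pi\|^2=4a^2\int g(v)\varphi(v)^{2\nu}\cos^2(kv)\,dv\ge ca^2,
\]
because $\int_0^\pi\cos^2(kv)\,dv\ge1$.

Next consider statement 3. The attributes other than the first are independent of everything else, so we may take $d=1$. For attributes $x\in\R^m$, decisions $y\in\{0,1\}^m$, complex $z$ and real $t$, define
\begin{align*}
\lambda_i(z,t)&=\tfrac38+\tfrac14G(x_i-z)+a\varphi(x_i-z)^\nu\cos(kx_i+t),\\
\Phi(z,t)&=g(z)\prod_{i=1}^mg(x_i-z)\,\lambda_i(z,t)^{y_i}\{1-\lambda_i(z,t)\}^{1-y_i}.
\end{align*}
The density of $Q_\theta$ at $(x,y)$ is $\int\Phi(\mu,\theta-k\mu)\,d\mu$. As a function of $t$, $\Phi$ is a trigonometric polynomial $\sum_{|j|\le m}\Phi_j(z)e^{\ii jt}$. The density is therefore
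\begin{equation}\label{eq:fourier}
\sum_{|j|\le m}e^{\ii j\theta}\Psi_j(x,y),\qquad \Psi_j(x,y)=\int\Phi_j(\mu)e^{-\ii jk\mu}\,d\mu .
\end{equation}
By \eqref{eq:growth}, $\Phi_j$ is entire and $|\Phi_j(z)|\le C^me^{(\nu+4)m|\operatorname{Im}z|}(1+|z|)^{-4}$. Moving the line of integration gives, for $j\ne0$ and any $\tau>0$,
\begin{equation}\label{eq:contour}
|\Psi_j(x,y)|\le e^{-|j|k\tau}\int|\Phi_j(\mu-\ii\tau\operatorname{sign}j)|\,d\mu .
\end{equation}
If $k>(\nu+4)m$, the right side tends to zero as $\tau\to\infty$. Only $j=0$ then remains in \eqref{eq:fourier}, so the density does not depend on $\theta$. This proves statement 3 for any $C_1>\nu+4$.

For statement 2, let $|\tau|\le1/2$. The first derivative of $\log g$ is real on $\R$ and the second is bounded on the strip. Taylor's formula gives $|g(v+\ii\tau)|\le g(v)e^{C\tau^2}$. The first two $z$-derivatives of $\lambda_i$ are bounded on the strip uniformly in $k$, because the cosine does not involve $z$. Thus
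\[
\lambda_i(\mu+\ii\tau,t)=\lambda_i(\mu,t)+\ii\tau\,\partial_z\lambda_i(\mu,t)+O(\tau^2).
\]
The first term lies in $[1/4,3/4]$ and the second is purely imaginary. Hence $|\lambda_i(\mu+\ii\tau,t)|\le\lambda_i(\mu,t)e^{C\tau^2}$, and the same holds for $1-\lambda_i$. Multiplying these bounds, we find $C_1>\nu+4$ with
\[
|\Phi(\mu+\ii\tau,t)|\le e^{C_1m\tau^2}\Phi(\mu,t).
\]
For each $t$, $\Phi(\mu,t)$ is a probability density in $(\mu,x,y)$. Since $|\Phi_j|$ is at most the average of $|\Phi|$ over $t$, \eqref{eq:contour} yields
\[
\sum_y\int|\Psi_j(x,y)|\,dx\le\exp(-|j|k\tau+C_1m\tau^2).
\]
We may assume $k<C_1m$ and choose $\tau=k/(2C_1m)$. The last bound is then at most $\eta^{|j|}$, where $\eta=\exp\{-k^2/(4C_1m)\}$. By \eqref{eq:fourier}, the total variation distance is at most $\sum_{j\text{ odd}}\eta^{|j|}=2\eta/(1-\eta^2)$. This is at most $3\eta$ if $\eta\le1/2$, and the claim is trivial otherwise.
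\end{proof}

The unknown group mean can be located only to within about $m^{-1/2}$, and this uncertainty scrambles the phase of a faster oscillation. At frequencies above $C_1m$, no information about the phase survives.

\begin{theorem}\label{thm:lower}
For all $K\ge2$ and $m\ge1$, $\rho^*(K,m)\ge ck_*^{-\alpha}$. The bound holds even if the auditor knows that $A=\mu_S+V$ with $V$ distributed as in Example \ref{ex}.
\end{theorem}

\begin{proof}
Suppose that a mixture of fair models and a mixture of models with $\Delta\ge\rho$ give laws of $\mathcal D$ at total variation distance less than $1-\gamma$. Then the two error probabilities of every test sum to more than $\gamma$, so $\rho^*\ge\rho$. We construct two such pairs. Both use \eqref{eq:delta} and the inequality $\lfloor K/2\rfloor\lceil K/2\rceil/K^2\ge2/9$.

First take the two lenders of Example \ref{ex}, with independent group means drawn as above, and let $k=\min\{C_1m,C_2\sqrt{m\log K}\}$. By Theorem \ref{thm:hide}, the distance between the two laws is either zero or at most $3K^{1-C_2^2/(4C_1)}$. This is less than $1-\gamma$ for a large constant $C_2$. The unfair lender has $\Delta\ge ck^{-\alpha}$, so
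\[
\rho^*\ge c\max\{m^{-\alpha},(m\log K)^{-\alpha/2}\}.
\]

The second pair is the classical construction of \citet{ingster}. Set all $\mu_s=0$, so that $U$ is observed. Let $k=\lceil(m^2K)^{1/(4\alpha+d)}\rceil$ and $a=a_1k^{-\alpha}$, and fix a nonzero smooth function $H$ compactly supported in $(0,1)^d$. The fair model uses $p_0(u)=3/8+u_1/4$ in all groups. The unfair model replaces it, for $s\le\lfloor K/2\rfloor$, by
\[
p_s(u)=p_0(u)+a\sum_{j\in\{0,\dots,k-1\}^d}\xi_{sj}H(ku-j),
\]
where the $\xi_{sj}$ are independent uniform signs. For small $a_1$ these rules satisfy Condition \ref{c:smooth}, and $\Delta^2\ge(2/9)a^2\|H\|^2$. Put $v_j=a^2\int H(ku-j)^2/\{p_0(1-p_0)\}\,du\le Ca^2k^{-d}$. With $\xi,\xi'$ independent sign vectors, the chi-square divergence of the mixture from the fair law satisfies
\[
1+\chi^2=\Bigl\{\E\Bigl(1+\sum_j\xi_j\xi_j'v_j\Bigr)^m\Bigr\}^{\lfloor K/2\rfloor}
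\le\prod_j\cosh(mv_j)^K\le e^{CKm^2a^4k^{-d}}\le e^{Ca_1^4}.
\]
Taking $a_1$ small gives $\rho^*\ge c(m^2K)^{-\alpha/(4\alpha+d)}$.
\end{proof}

\subsection{An Optimal Test for Counterfactual Fairness}
Empirical preprocessing makes the observations in a group dependent. For instance, let $d=1$ and $p_s(u)=u$. The number of approvals in a group has variance $m/4$. If the decisions were independent given their ranks, the variance would be $m(m+2)/\{6(m+1)\}$. Our test accounts for the randomness of the ranks directly.

Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$. Let $t_{jN}$ be the orthonormal polynomials for the uniform law on $\{1,\dots,N\}$. All have positive leading coefficients. The next fact is classical; see \citet{diaconis}.

\begin{lemma}\label{l:svd}
If $R-1\sim\mathrm{Binomial}(N-1,u)$ and $j<N$, then
\[
\E\,t_{jN}(R)=\sigma_{jN}P_j(u),\qquad \sigma_{jN}^2=\prod_{i=1}^j\frac{N-i}{N+i}.
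\]
If $j\le N/2$, then $\sigma_{jN}^{-2}\le\exp(4j^2/N)$.
\end{lemma}

\begin{proof}
Let $u$ be the value of a uniform variable $U$, so that $R$ is uniform too. Then
\begin{align*}
\E[(R-1)\cdots(R-j)\mid U]&=(N-1)\cdots(N-j)\,U^j,\\
\E[U^j\mid R]&=\frac{R(R+1)\cdots(R+j-1)}{(N+1)\cdots(N+j)}.
\end{align*}
The two conditional expectation operators are adjoint and preserve degrees. They therefore map $t_{jN}$ and $P_j$ to multiples of each other, with the same factor. Comparing leading coefficients gives its square. Finally, $(N+i)/(N-i)\le e^{4i/N}$ for $i\le N/2$.
\end{proof}

Let $n=\lfloor m/(2d+2)\rfloor$. For a positive integer $k$ with $10k\le n/2$, put
\[
D=10k,\qquad \kappa=\exp(4D^2/n),\qquad \beta=\min(\alpha,1),\qquad q_s=p_s\zeta .
\]
Let $\Pi$ be the projection onto polynomials of degree at most $D$ in each variable.

\begin{definition}[Corrected rank score]
The score of a rank vector $r\in\{1,\dots,n\}^d$ is the function
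\[
\psi_r(x)=\prod_{l=1}^d\Gamma(r_l,x_l),\qquad
\Gamma(r_l,x_l)=\sum_{j=0}^D\sigma_{jn}^{-1}t_{jn}(r_l)P_j(x_l).
\]
\end{definition}

If $R-1\sim\mathrm{Binomial}(n-1,u)$, Lemma \ref{l:svd} gives
\begin{equation}\label{eq:repro}
\E\,\Gamma(R,x)=\sum_{j=0}^DP_j(u)P_j(x),
\end{equation}
which is the reproducing kernel for polynomials of degree at most $D$.

We compare groups through the Fej\'er density
\[
\Lambda_k(x)=\frac{1-\cos kx}{\pi kx^2}=\frac1{2\pi}\int_{-k}^k\Bigl(1-\frac{|y|}k\Bigr)e^{\ii xy}\,dy .
\]
Let $b$ be its Taylor polynomial of degree $D$ at zero, and define
\[
(Bf)(x)=\int_{[0,1]^d}\prod_lb(x_l-y_l)\,f(y)\,dy .
\]
Since $b$ is even, $B$ is self-adjoint. Also $B\Pi=B$. The test is given in Algorithm \ref{alg}.

\begin{algorithm}[!htbp]
\caption{Corrected rank test}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Data $\mathcal D$, frequency $k$, constant $C_0$
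\FOR{each group $s$, independently}
\IF{$d=1$}
\STATE Split the first $2n$ observations at random into halves $I'$ and $I''$
\STATE Let $R_i$ be the rank of $A_i$ within its own half
\ELSE
\STATE Let $I'$ be the first $n$ observations and $I''$ the next $n$
\STATE Reserve $d$ disjoint pools of $2n-2$ further observations
\STATE Split each pool at random into two halves, one for $I'$ and one for $I''$
\STATE Let $R_{il}-1$ count the members of $i$'s half of pool $l$ whose $l$th attribute is below $A_{il}$
\ENDIF
\STATE Set $Z_s'=n^{-1}\sum_{i\in I'}Y_i\psi_{R_i}$ and $Z_s''=n^{-1}\sum_{i\in I''}Y_i\psi_{R_i}$
\ENDFOR
\STATE Set $\tilde T=K^{-1}\sum_s\ip{Z_s'-\bar Z'}{B(Z_s''-\bar Z'')}$
\STATE Average over all splits to obtain $T=\E[\tilde T\mid\mathcal D]$
\STATE {\bfseries Output:} Reject CF if $T>C_0k^{-2\alpha}$
\end{algorithmic}
\end{algorithm}

The $2K$ functions $Z_s',Z_s''$ are computed from disjoint samples, so they are independent. Given $(U_i,Y_i)$, the variables $R_{il}-1$ are $\mathrm{Binomial}(n-1,U_{il})$ and independent over $l$. By \eqref{eq:repro}, $\E Z_s'=\E Z_s''=\Pi q_s$, and therefore
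\begin{equation}\label{eq:mean}
\E T=\frac1K\sum_s\ip{q_s-\bar q}{B(q_s-\bar q)}.
\end{equation}
The next lemma shows that this mean captures the discrimination.

\begin{lemma}\label{l:kernel}
There is a constant $k_0\ge1$ such that, for $k\ge k_0$, the operator norm of $B$ is at most $2$ and $\E T\ge\Delta^2/(8L)-Ck^{-2\alpha}$.
\end{lemma}

\begin{proof}
The Fourier representation gives $|\Lambda_k^{(j)}|\le k^{j+1}$. Hence, on $[-1,1]$,
\begin{equation}\label{eq:taylor}
\max\{|b-\Lambda_k|,\ |b'-\Lambda_k'|\}\le k^{D+2}/D!\le e^{-k}.
\end{equation}
Extend functions by zero outside the cube, and let $B_0$ be convolution with $\prod_l\Lambda_k(x_l)$. Its Fourier multiplier lies in $[0,1]$. By \eqref{eq:taylor}, $B-B_0$ has norm at most $1/8$ on $L^2([0,1]^d)$ when $k$ is large. This gives the first claim.

Let $f=q_s-\bar q$, which belongs to $\mathcal H(\alpha,C)$. Divide the cube into $J^d$ equal cells and replace $f$ on each by its Taylor polynomial of degree $\lceil\alpha\rceil-1$. The result $f_J$ satisfies $\|f-f_J\|\le CJ^{-\alpha}$. By equivalence of norms, a polynomial $P$ of this degree satisfies $\sup P^2+J^{-2}\sup|\nabla P|^2\le CJ^d\int P^2$ on a cell. A shift by $x$ moves at most a fraction $CJ|x|$ of a cell outside it. Summing over cells gives
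\[
\|f_J(\cdot+x)-f_J\|_{L^2(\R^d)}^2\le C\min(1,J|x|)\|f_J\|^2.
\]
Integrating against $\frac12\prod_l\Lambda_k(x_l)$, we obtain
\[
\|f_J\|^2-\ip{f_J}{B_0f_J}\le C\|f_J\|^2\int\min(1,J|x|/k)\prod_l\Lambda_1(x_l)\,dx .
\]
By dominated convergence, this is at most $\|f_J\|^2/2$ if $J=\lfloor ck\rfloor$ with $c$ small. We take $k_0$ large enough that $J\ge1$. The triangle inequality for the seminorm $\ip{\cdot}{B_0\,\cdot}^{1/2}$ now gives $\ip f{B_0f}\ge\|f\|^2/4-Ck^{-2\alpha}$. Hence $\ip f{Bf}\ge\|f\|^2/8-Ck^{-2\alpha}$. It remains to use \eqref{eq:mean} and $K^{-1}\sum_s\|q_s-\bar q\|^2\ge\Delta^2/L$.
\end{proof}

Each corrected score can inflate a variance by $\kappa$ in each coordinate. Averaging over splits cancels most of this inflation, because the averaged product of two scores depends only on the gap between the two ranks.

\begin{lemma}\label{l:merge}
Fix $u,v\in(0,1)$ and a pool of $2n-2$ points, all distinct. Let $W$ be the number of pool points between $u$ and $v$. Split the pool at random into halves. Let $r'$ be the rank of $u$ when added to the first half and $r''$ the rank of $v$ when added to the second. The average over splits of
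\[
\iint\Gamma(r',x)\,b(x-y)\,\Gamma(r'',y)\,dx\,dy
\]
equals $h(W)$, where the function $h$ depends only on $n$ and $k$ and satisfies
\[
\frac1{2n-1}\sum_{w=0}^{2n-2}h(w)^2\le C\Bigl(k+\frac{\kappa k^2}n\Bigr).
\]
\end{lemma}

\begin{proof}
Write $b=\sum_{j\le D}b_jP_j$ on $[0,1]$, and define
\[
h(w)=\sum_{j\le D}b_j\,\sigma_{j,2n-1}^{-1}\,t_{j,2n-1}(w+1).
\]
By symmetry we may assume $u<v$. The average over splits is a function of the numbers of pool points below $u$, between $u$ and $v$, and above $v$. Suppose the pool is a uniform sample, so that these numbers are trinomial with probabilities $(u,v-u,1-v)$. The halves are then independent, and by \eqref{eq:repro} the average has expectation $b(u-v)$. By Lemma \ref{l:svd}, $h(W)$ has expectation $b(v-u)$, which is the same. This holds for all $u<v$. Completeness of the trinomial family shows that the two functions of the counts coincide.

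Since $\Lambda_k(x)=k\Lambda_1(kx)$ and $\Lambda_1'(x)=O(x^{-2})$, \eqref{eq:taylor} and the Legendre differential equation give
\[
\sum_jb_j^2=\int_0^1b^2\le Ck,\qquad
\sum_jj(j+1)b_j^2=\int_0^1x(1-x)b'(x)^2\,dx\le Ck^2 .
\]
The mean square of $h$ is $\sum_jb_j^2\sigma_{j,2n-1}^{-2}$. By Lemma \ref{l:svd}, the terms with $j\le\sqrt n$ contribute at most $e^4\sum_jb_j^2$. The others contribute at most $\kappa n^{-1}\sum_jj^2b_j^2$.
\end{proof}

We now separate the sources of noise. For a centered random function $X$, write $\op(X)=\sup_{\|f\|=1}\E\ip fX^2$ and $\tr(X)=\E\|X\|^2$. Note that $\op(X)\le\tr(X)$.

\begin{lemma}\label{l:noise}
We can write $Z_s'-\Pi q_s=X_{s0}'+X_{s1}'+X_{s2}'$, where the three terms are centered functions of the sample used for $Z_s'$, $X_{s1}'=0$ if $d=1$, and
\begin{gather*}
\op(X_{s0}')+\op(X_{s1}')\le C\kappa^d/n,\\
\tr(X_{s0}')\le C\kappa^dk^d/n,\qquad
\tr(X_{s1}')\le C\kappa^dk/n,\qquad
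\tr(X_{s2}')\le C\kappa^dn^{-\beta}.
\end{gather*}
The same holds for $Z_s''$. Moreover,
\begin{equation}\label{eq:diag}
\E\Bigl(\E\bigl[\ip{X_{s0}'}{BX_{s0}''}\bigm|\mathcal D\bigr]^2\Bigr)\le Cn^{-2}(k+\kappa k^2/n)^d .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $s$. Give arrays on $\{1,\dots,n\}^d$ the inner product $\ip xy_n=n^{-d}\sum_rx(r)y(r)$. For a multi-index $j$, let $t_j$, $P_j$ and $\sigma_j$ denote the products over coordinates of $t_{j_ln}$, $P_{j_l}$ and $\sigma_{j_ln}$. The map
\[
\mathcal Tx=n^{-d}\sum_rx(r)\psi_r=\sum_{j\in\{0,\dots,D\}^d}\sigma_j^{-1}\ip x{t_j}_nP_j
\]
has squared norm at most $\max_j\sigma_j^{-2}\le\kappa^d$. Until the last step we condition on the split, which does not change the law of $Z'$.

\emph{Sampling noise.} Let $\mathcal G$ be generated by $(U_i)_{i\in I'}$ if $d=1$, and by the half-pools assigned to $I'$ if $d\ge2$. Put $X_0'=Z'-\E[Z'\mid\mathcal G]$. The summands of $Z'$ are independent given $\mathcal G$, and $\p(R_i=r)\le Ln^{-d}$ because $\zeta\le L$. Hence
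\[
\E\ip f{X_0'}^2\le\frac1n\E\ip f{\psi_{R_i}}^2\le\frac Ln\|\mathcal T^*f\|_n^2\le\frac{L\kappa^d}n\|f\|^2 .
\]
The trace bound follows because $X_0'$ lies in a space of dimension $(D+1)^d$.

\emph{Rank noise for $d=1$.} Here $\E[Z'\mid\mathcal G]=\mathcal TM$ with $M(r)=p(U_{(r)})$. A uniform order statistic has variance at most $1/n$ and $p$ is $\beta$-H\"older, so $\Var M(r)\le Cn^{-\beta}$. Take $X_2'=\mathcal T(M-\E M)$.

\emph{Rank noise for $d\ge2$.} The $l$th half-pool cuts the $l$th axis of the cube into $n$ intervals, whose lengths we write as $\xi_l(1)/n,\dots,\xi_l(n)/n$. Let $\mathcal C_r$ be the resulting box with index $r$. Then $\E[Z'\mid\mathcal G]=\mathcal TM$ with $M(r)=n^d\int_{\mathcal C_r}q$. Define
\[
M_1(r)=q(r/n)\prod_l\xi_l(r_l),\qquad M_2=M-M_1,\qquad X_i'=\mathcal T(M_i-\E M_i)\quad(i=1,2).
\]
If $\delta_r$ is the largest distance from $r/n$ to a point of $\mathcal C_r$, then $|M_2(r)|\le C\delta_r^\beta\prod_l\xi_l(r_l)$. The moments of the beta distribution give $\E\delta_r^4\le Cn^{-2}$ and $\E\xi_l(r_l)^4\le24$. By Cauchy--Schwarz, $\E M_2(r)^2\le Cn^{-\beta}$, which bounds $\tr(X_2')$.

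The vectors $\xi_l$ are independent, with mean $\mathbf 1$ and covariance $(n\,\mathrm{Id}-\mathbf 1\mathbf 1^\top)/(n+1)\preceq\mathrm{Id}$. Their tensor product thus has covariance at most $(\mathbf 1\mathbf 1^\top+\mathrm{Id})^{\otimes d}-(\mathbf 1\mathbf 1^\top)^{\otimes d}$. Expanding this expression gives
\[
\Var\ip x{M_1}_n\le\sum_{\emptyset\ne\Omega\subseteq\{1,\dots,d\}}n^{-|\Omega|}\,\|\mathrm{Av}_\Omega(xq)\|_n^2 ,
\]
where $q$ is evaluated at $r/n$ and $\mathrm{Av}_\Omega$ averages over the coordinates outside $\Omega$. The right side is at most $C\|x\|_n^2/n$, which bounds $\op(X_1')$. Bessel's inequality in the coordinates outside $\Omega$ gives
\[
\sum_{j\in\{0,\dots,D\}^d}\|\mathrm{Av}_\Omega(t_jq)\|_n^2\le(D+1)^{|\Omega|}\sup q^2 .
\]
Therefore $\tr(X_1')\le C\kappa^d\sum_\Omega\{(D+1)/n\}^{|\Omega|}\le C\kappa^dk/n$.

\emph{Proof of \eqref{eq:diag}.} For observations $i\ne i'$, let $W_{ii'l}$ count the points of pool $l$ that lie between them in coordinate $l$. When $d=1$, the pool means the other $2n-2$ observations. Put $h_{ii'}=\prod_lh(W_{ii'l})$. Given $U_i$ and $U_{i'}$, the counts are independent $\mathrm{Binomial}(2n-2,|U_{il}-U_{i'l}|)$ variables. The vector of these absolute differences has density at most $2^dL^2$. So the law of the counts is at most $2^dL^2$ times the uniform law, and Lemma \ref{l:merge} gives
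\[
\E h_{ii'}^2\le C(k+\kappa k^2/n)^d .
\]
If $d=1$, put $\varepsilon_i=Y_i-p(U_i)$. By Lemma \ref{l:merge}, the conditional expectation in \eqref{eq:diag} is
\[
\frac1{2n(2n-1)}\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}h_{ii'} ,
\]
and terms from different unordered pairs are uncorrelated.

If $d\ge2$, then $\ip{X_0'}{BX_0''}$ is the average over $(i,i')\in I'\times I''$ of $Y_iY_{i'}\ip{\psi_{R_i}}{B\psi_{R_{i'}}}$, centered in each of the two observations with the half-pools fixed. Centering commutes with averaging over splits. By Lemma \ref{l:merge}, the conditional expectation is the average of the doubly centered versions of $Y_iY_{i'}h_{ii'}$. These $n^2$ terms are uncorrelated, and each has second moment at most $\E h_{ii'}^2$. In both cases \eqref{eq:diag} follows.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $K\ge2$ and $m\ge1$, $\rho^*(K,m)\le Ck_*^{-\alpha}$. For suitable constants $c_0$ and $C_0$, Algorithm \ref{alg} with $k=\lfloor c_0k_*\rfloor$ attains this bound whenever $k\ge k_0$.
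\end{theorem}

\begin{proof}
If $k<k_0$, then $k_*$ is bounded and the claim follows from $\Delta\le1/2$. Suppose $k\ge k_0$, and put $\epsilon=1/(4\alpha+d)$. Then $m\ge1/c_0$, $k\le c_0m$ and $k^2\le c_0^2m\log K$. For small $c_0$ it follows that
\[
n\ge m/(4d+4),\qquad D\le n/2,\qquad \kappa^{2d}\le K^{\epsilon/2}.
\]

Write $X_s'=Z_s'-\Pi q_s$, $X_s''=Z_s''-\Pi q_s$ and $\omega_{ss'}=\mathbf 1\{s=s'\}-1/K$. Then
\begin{equation}\label{eq:split}
\tilde T-\E T=\frac1K\sum_s\ip{X_s'+X_s''}{B(q_s-\bar q)}
+\sum_{i,j=0}^2\frac1K\sum_{s,s'}\omega_{ss'}\ip{X_{si}'}{BX_{s'j}''}.
\end{equation}
We obtain $T-\E T$ by conditioning on $\mathcal D$. The terms with $i=j=0$ and $s=s'$ then become independent and centered, and we bound them by \eqref{eq:diag}. For the remaining terms, Jensen's inequality allows us to bound second moments before conditioning.

By Lemma \ref{l:noise}, the first sum in \eqref{eq:split} has second moment at most $C\kappa^dm^{-\beta}\Delta^2/K$. For fixed $(i,j)$, the terms indexed by $(s,s')$ are uncorrelated. The weights satisfy $\sum_{s,s'}\omega_{ss'}^2\le K$ and $\sum_{s\ne s'}\omega_{ss'}^2\le1$. For independent centered $X'$ and $X''$,
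\[
\E\ip{X'}{BX''}^2\le4\min\{\op(X')\tr(X''),\ \tr(X')\op(X'')\}.
\]
We use the trace for the factor with the larger of the indices $i,j$. The bound is then $C\kappa^{2d}$ times $k^d/m^2$, $k/m^2$ or $m^{-2\beta}$, according as $\max(i,j)$ is $0$, $1$ or $2$. Altogether,
\begin{equation}\label{eq:var}
\Var T\le\frac{C\kappa^d\Delta^2}{m^\beta K}
+C\left\{\frac{k^d}{m^2K}+\frac{\kappa^dk^{2d}}{m^{d+2}K}+\frac{\kappa^{2d}k^d}{m^2K^2}
+\mathbf 1\{d\ge2\}\frac{\kappa^{2d}k}{m^2K}+\frac{\kappa^{2d}}{m^{2\beta}K}\right\}.
\end{equation}

The inequality $k\le k_*$ implies
\[
k^{4\alpha+d}\le m^2K,\qquad k^{4\alpha+d-1}\le m^2K^{1-\epsilon},\qquad k^{d+1}\le m^d\log K .
\]
After multiplication by $k^{4\alpha}$, the first four terms in braces are therefore at most
\[
1,\qquad \kappa^dK^{-\epsilon}\log K,\qquad \kappa^{2d}/K,\qquad \kappa^{2d}K^{-\epsilon}.
\]
The fifth is at most $\kappa^{2d}K^{-\epsilon}$ if $\alpha\ge1$, and at most $\kappa^{2d}(\log K)^{2\alpha}/K$ if $\alpha<1$. All of these are bounded, since $\kappa^{2d}\le K^{\epsilon/2}$. Taking the square root of the fifth term also gives $\kappa^d/(m^\beta K)\le Ck^{-2\alpha}$. Hence
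\[
\Var T\le C(k^{-4\alpha}+k^{-2\alpha}\Delta^2).
\]

Under CF, $\E T=0$ by \eqref{eq:mean}, and Chebyshev's inequality bounds the rejection probability by $C/C_0^2$. Choose $C_0$ so that this is at most $\gamma/2$. If $\Delta^2\ge C_3k^{-2\alpha}$ with $C_3$ large, Lemma \ref{l:kernel} gives $\E T-C_0k^{-2\alpha}\ge\Delta^2/(16L)$. The acceptance probability is then at most $C/C_3\le\gamma/2$. Since $k\ge c_0k_*/2$, the theorem follows.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove \eqref{eq:main}. Averaging over splits is what keeps $\kappa$ out of the first term in braces in \eqref{eq:var}. The splits need not be enumerated. Lemma \ref{l:merge} evaluates the within-group terms of $T$, and the between-group terms involve only hypergeometric averages of single scores.

If the preprocessing is known and $m\ge2$, we can instead split each group in half and replace $\psi_{R_i}$ by the kernel of $\Pi$ at $U_i$. The same calculation then has $\kappa=1$, no rank noise and no upper limit on $k$, and it gives $\Var\tilde T\le C\{\Delta^2/(mK)+k^d/(m^2K)\}$. Together with the second construction in Theorem \ref{thm:lower}, this shows that the first term of \eqref{eq:main} is the minimax rate with known preprocessing.

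\section{Discussion}
We have determined how far the fairness test of \citet{chen} can be improved as the sensitive attribute is refined. For one attribute and Lipschitz decision rules, the three regimes are as follows.
\begin{center}
\begin{tabular}{l|l|l}
\hline
Number of groups & Order of $\rho^*$ & Gain from further groups\\\hline
$K\lesssim\sqrt m\,(\log m)^{5/2}$ & $m^{-2/5}K^{-1/5}$ & as with known preprocessing\\
$\sqrt m\,(\log m)^{5/2}\lesssim K\le e^m$ & $(m\log K)^{-1/2}$ & logarithmic\\
$K\ge e^m$ & $m^{-1}$ & none\\\hline
\end{tabular}
\end{center}
In this case, a sample of total size $N=Km$ supports about $N^{1/3}$ groups, up to logarithms, before estimated preprocessing becomes the main obstacle. Beyond that point the sensitivity of the audit is governed almost entirely by the group size.

Equal group sizes are not essential. If all sizes lie between $m$ and a constant multiple of $m$, the rate is unchanged, because a test may discard observations. The results do require continuous attributes, and the test uses knowledge of $\alpha$ and $L$. We have not optimized its constants, so practical use would need a sharper calibration. Finally, the lower bound relies on the group means being unrelated to one another. A model that ties them together, for example by making income vary smoothly with age, may permit a faster rate.

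\begin{thebibliography}{99}
\bibitem[Chen et~al.(2022)]{chen}
Chen, H., Lu, W., Song, R., and Ghosh, P. (2022). On learning and testing of counterfactual fairness through data preprocessing. arXiv:2202.12440. Published in {\em Journal of the American Statistical Association} (2024), 1286--1296.

\bibitem[Collier and Dalalyan(2011)]{collier}
Collier, O. and Dalalyan, A.~S. (2011). Curve registration by nonparametric goodness-of-fit testing. arXiv:1104.4210.

\bibitem[Diaconis et~al.(2008)]{diaconis}
Diaconis, P., Khare, K., and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. {\em Statistical Science}, 23:151--178.

\bibitem[Fu et~al.(2025)]{fu}
Fu, J., Ding, L., Li, P., Wei, Q., Cheng, Y., and Chen, X. (2025). Testing for causal fairness. arXiv:2502.12874.

\bibitem[Generali Lince et~al.(2026)]{lince}
Generali Lince, M., Gaucher, S., Vie, J.-J., and Loiseau, P. (2026). Counterfactually fair regression via optimal transport. arXiv:2605.28251.

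\bibitem[Ingster and Suslina(2003)]{ingster}
Ingster, Y.~I. and Suslina, I.~A. (2003). {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Jaming and Kolountzakis(2003)]{jaming}
Jaming, P. and Kolountzakis, M.~N. (2003). Reconstruction of functions from their triple correlations. {\em New York Journal of Mathematics}, 9:149--164.

\bibitem[Kearns et~al.(2018)]{kearns}
Kearns, M., Neel, S., Roth, A., and Wu, Z.~S. (2018). Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In {\em International Conference on Machine Learning}.

\bibitem[Kusner et~al.(2017)]{kusner}
Kusner, M.~J., Loftus, J., Russell, C., and Silva, R. (2017). Counterfactual fairness. In {\em Advances in Neural Information Processing Systems}.

\bibitem[Neykov et~al.(2021)]{neykov}
Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. {\em Annals of Statistics}, 49:2151--2177.

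\bibitem[Neyman and Scott(1948)]{neyman}
Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. {\em Econometrica}, 16:1--32.

\bibitem[Shah and Peters(2020)]{shah}
Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. {\em Annals of Statistics}, 48:1514--1538.

\bibitem[Tian et~al.(2017)]{tian}
Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. In {\em Advances in Neural Information Processing Systems}.

\bibitem[Vinayak et~al.(2019)]{vinayak}
Vinayak, R.~K., Kong, W., Valiant, G., and Kakade, S.~M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

\bibitem[Yellott and Iverson(1992)]{yellott}
Yellott, J.~I. and Iverson, G.~J. (1992). Uniqueness properties of higher-order autocorrelation functions. {\em Journal of the Optical Society of America A}, 9:388--404.
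\end{thebibliography}
\end{document}
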